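# One Short Proof of the Robustness Bounds for Node and Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasileiou, Stoll, and Morris showed that robust learning algorithms generalize on graph-dependent samples and, if they are also stable, in transductive learning. Their two proofs are separate and rest on the inequalities of Janson and Azuma. We derive both theorems from one elementary argument. It multiplies out a product and applies the inequality of arithmetic and geometric means, Markov's inequality, and a union bound. The inductive bound is recovered with no loss in the constants. The transductive bound improves by a factor equal to the number of cells, and it no longer needs stability. The guarantees for node and link prediction follow.

## 1 Introduction

Message-passing graph neural networks (MPNNs) (Scarselli et al., 2009; Gilmer et al., 2017) are a standard tool for classifying nodes and links. Their training examples are seldom independent. Several may come from the same graph, or all may be drawn without replacement from one fixed graph.

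For independent examples, Xu and Mannor (2012) proved that an algorithm generalizes if its loss is nearly constant on each of $K$ fixed cells. Vasileiou, Stoll, and Morris (2025), hereafter VSM, extended this principle to dependent data. Their main results are an inductive bound and a transductive bound (VSM, Theorems 6 and 8), which they then apply to MPNNs (VSM, Theorems 9 and 10). The inductive proof imports Janson's concentration inequality. The transductive proof builds a Doob martingale, estimates its increments, applies Azuma's inequality, and uses stability to compare two expected risks. Appendix A discusses related work and the origins of the ideas used here.

**Present work** We prove all four theorems without importing a concentration inequality. Specifically,

1. we bound the generalization error by the discrepancy of two measures on a single union of cells (Lemma 2). This saves a factor of two, so a crude tail estimate suffices.
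2. We prove that estimate once for both sampling models (Lemma 3). The proof needs no martingale, no form of Hoeffding's lemma, and no relative-entropy calculation.
3. We deduce both main bounds (Theorems 4 and 5) and their versions for nodes and links (Theorem 7), with no stability assumption.

*In short, both regimes follow from one computation. The complete proof of the two main bounds is Appendix B.*

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $\nu f=\int f\,d\nu$, and we fix $\delta\in(0,1)$. All sets and functions that occur are assumed measurable.

### 2.1 The two learning settings

Let $\mathcal Z$ be a space of labeled examples, $\mathcal H$ a hypothesis class, and $\ell\colon\mathcal H\times\mathcal Z\to[0,M]$ a loss.

**Inductive setting** The sample $\mathcal S=(Z_1,\dots,Z_N)$ consists of random examples with common law $\mu$. It has a fixed *dependency graph* on $[N]$: whenever no edge joins two disjoint sets $I$ and $J$, the random vectors $(Z_i)_{i\in I}$ and $(Z_j)_{j\in J}$ are independent. An algorithm returns $\mathcal A_{\mathcal S}\in\mathcal H$, with risks

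$$
\ell_{\rm exp}(\mathcal A_{\mathcal S})=\int\ell(\mathcal A_{\mathcal S},z)\,d\mu(z),\qquad
\ell_{\rm emp}(\mathcal A_{\mathcal S})=\frac1N\sum_{i=1}^N\ell(\mathcal A_{\mathcal S},Z_i).
$$

**Transductive setting** Here $\mathcal Z$ consists of fixed examples $z_1,\dots,z_n$, where $n=m+u$, and $\pi$ is a uniformly random permutation of $[n]$. The algorithm sees all inputs and the labels of $z_{\pi(1)},\dots,z_{\pi(m)}$. It returns $\mathcal A_\pi\in\mathcal H$, with risks

$$
R_m=\frac1m\sum_{i\le m}\ell(\mathcal A_\pi,z_{\pi(i)}),\qquad
R_u=\frac1u\sum_{i>m}\ell(\mathcal A_\pi,z_{\pi(i)}).
$$

### 2.2 Generalized MPNNs and unrolling distances

These notions are due to VSM and are needed only in Section 4.

**Generalized MPNNs** A target $x=(G,S)$, such as a node or link of $G$, is assigned a node-featured graph $\mathcal T(G)$ and a set $\mathcal V(x)$ of its nodes. Starting from the features, the network computes on $\mathcal T(G)$ the states

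$$
h^{(k)}(v)=\varphi_k\Bigl(W_k^{(1)}h^{(k-1)}(v)+W_k^{(2)}\sum_{w\sim v}h^{(k-1)}(w)\Bigr),\qquad k\in[L]. \tag{1}
$$

Here $\varphi_k$ is $L_{\varphi_k}$-Lipschitz and the matrices have operator norm at most $B$. A pooling function $\Psi$ maps the final states on $\mathcal V(x)$ to the output. It is *sub-sum* with constant $\widetilde C$ if the distance between two outputs is at most $\widetilde C$ times the total distance between matched final states. This must hold for every bijection between the two selected sets, after the smaller is filled up with zero states.

**Unrolling distances** The depth-$0$ unrolling at $v$ is a root carrying the feature of $v$. The depth-$k$ unrolling attaches to that root the depth-$(k-1)$ unrollings at the neighbors of $v$. A target $x$ thus gives a forest of depth-$L$ unrollings, one for each node of $\mathcal V(x)$.

Given two targets, pad their forests minimally with *blank* nodes of feature zero, so that both consist of equally many complete trees of depth $L$ and the same arity. The distance $\mathrm{UD}(x,x')$ is the least total Euclidean distance between matched features, over all root-preserving isomorphisms of the padded forests.

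## 3 Robustness bounds for dependent samples

We use the notion of robustness of VSM, a variant of that of Xu and Mannor (2012).

**Definition 1** (Uniform robustness). An algorithm is *$(K,\varepsilon)$-uniformly robust* if $\mathcal Z$ has a fixed partition into cells $C_1,\dots,C_K$ such that $|\ell(h,z)-\ell(h,z')|\le\varepsilon$ for every output $h$ of the algorithm and all $z,z'$ in the same cell.

Fix such a partition. For probability measures $\nu,\nu'$ on $\mathcal Z$, put

$$
\Delta(\nu,\nu')=\max_U\,\bigl(\nu(U)-\nu'(U)\bigr),
$$

where $U$ ranges over the at most $2^K$ unions of cells. The triangle inequality for $\Delta$ is immediate, and taking complements shows that $\Delta$ is symmetric. Our first lemma is deterministic, so it applies however the hypothesis depends on the data.

**Lemma 2.** If $f\colon\mathcal Z\to[0,M]$ varies by at most $\varepsilon$ on each cell, then

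$$
|\nu f-\nu' f|\le\varepsilon+M\Delta(\nu,\nu').
$$

The second lemma bounds $\Delta$ and does not involve the algorithm.

**Lemma 3.** Let $\mu$ be a probability measure on $\mathcal Z$, and let $Z_1,\dots,Z_N$ be random points with empirical measure $\hat\mu$. Suppose that $[N]$ is partitioned into fixed classes $I_1,\dots,I_r$ such that

$$
P(Z_i\in U\text{ for all }i\in J)\le\mu(U)^{|J|} \tag{2}
$$

for every union of cells $U$ and every subset $J$ of a class. Then, with probability at least $1-\delta$,

$$
\Delta(\hat\mu,\mu)\le\sqrt{\frac{2r\log(2^K/\delta)}{N}}.
$$

**Inductive analysis** The color classes of a dependency graph satisfy (2) with equality. This gives the first main bound.

**Theorem 4.** Let $\mathcal A$ be $(K,\varepsilon)$-uniformly robust, and let the dependency graph of $\mathcal S$ have chromatic number $\chi$. With probability at least $1-\delta$,

$$
|\ell_{\rm exp}(\mathcal A_{\mathcal S})-\ell_{\rm emp}(\mathcal A_{\mathcal S})|
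\le\varepsilon+M\sqrt{\frac{\chi\,\bigl(2K\log2+2\log(1/\delta)\bigr)}{N}}. \tag{3}
$$

This implies Theorem 6 of VSM, which has $K+1$ in place of $K$.

**Transductive analysis** A sample drawn without replacement satisfies (2) with a single class. This gives the second main bound.

**Theorem 5.** Let $\mathcal A$ be a $(K,\varepsilon)$-uniformly robust transductive algorithm. With probability at least $1-\delta$,

$$
|R_m-R_u|\le\varepsilon+M\Bigl(\frac1{\sqrt m}+\frac1{\sqrt u}\Bigr)\sqrt{2(K+1)\log2+2\log(1/\delta)}. \tag{4}
$$

This implies Theorem 8 of VSM, which also assumes $\beta$-stability and an $L_\ell$-Lipschitz loss, and has the larger right-hand side

$$
2\varepsilon+MK\Bigl(\frac1{\sqrt m}+\frac1{\sqrt u}\Bigr)\sqrt{2(K+1)\log2+2\log(1/\delta)}+L_\ell\beta .
$$

VSM need stability because they center $R_m$ and $R_u$ at their expectations, which may differ. We compare the training and test measures before the hypothesis enters.

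## 4 Robustness bounds for graph learning

The unrolling distance has the following two properties, for which Appendix C gives direct proofs.

**Proposition 6.**

1. $\mathrm{UD}$ is a pseudo-metric.
2. If $\Psi$ is sub-sum and $\varphi_k(0)=0$ for all $k$, then the network output is Lipschitz with respect to $\mathrm{UD}$, with constant $\Lambda=\widetilde C(2B)^L\prod_kL_{\varphi_k}$.

Let $\mathcal X$ be any set of targets, and let $\mathcal Z\subseteq\mathcal X\times\{0,1\}$. Write $K_\varepsilon$ for the least number of $\mathrm{UD}$-balls of radius $\varepsilon$ that cover $\mathcal X$. Assume that

$$
|\ell(h,(x,y))-\ell(h,(x',y))|\le C\cdot\mathrm{UD}(x,x') \tag{5}
$$

for all $h\in\mathcal H$ and $(x,y),(x',y)\in\mathcal Z$. With $C=L_\ell$, this is the Lipschitz hypothesis in Theorems 9 and 10 of VSM. If the loss is instead given as an $L_\ell$-Lipschitz function of the output of a network as in Proposition 6, then (5) holds with $C=L_\ell\Lambda$.

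**Data dependencies** In the inductive case, Assumption (A) of VSM supplies the dependency graph. The sample consists of fixed, mutually independent groups, and each group comes from one graph. Let $D$ be the largest group size. It is at most their $D_{\mathcal S}$, the largest number of examples that share a graph.

**Theorem 7** (Node and link classification). Assume (5). In the inductive setting with groups as above, with probability at least $1-\delta$, for all $\varepsilon>0$,

$$
|\ell_{\rm exp}(\mathcal A_{\mathcal S})-\ell_{\rm emp}(\mathcal A_{\mathcal S})|
\le2C\varepsilon+M\sqrt{\frac{2D\bigl(2K_\varepsilon\log2+\log(1/\delta)\bigr)}{N}}.
$$

In the transductive setting, with probability at least $1-\delta$, for all $\varepsilon>0$,

$$
|R_m-R_u|\le2C\varepsilon+M\Bigl(\frac1{\sqrt m}+\frac1{\sqrt u}\Bigr)\sqrt{2(2K_\varepsilon+1)\log2+2\log(1/\delta)}.
$$

The first bound implies Theorem 9 of VSM. The second implies their Theorem 10, and removes its leading factor $K_\varepsilon$ and its stability term.

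## 5 Limitations and outlook

We chose the tail estimate for its short proof. Combining Lemma 2 with the inequalities of Janson (2004) and Hoeffding (1963) would halve the square-root terms in (3) and (4). Like the original bounds, ours are informative only when there are few cells relative to the sample size. In particular, $\mathcal X$ must be restricted for $K_\varepsilon$ to be finite. A natural next question is whether condition (2) also supports bounds that count only the occupied cells.

## 6 Conclusion

The inductive and transductive robustness bounds have a common proof. One lemma reduces the generalization error to the frequencies of unions of cells, and another controls these frequencies through condition (2). *Robustness alone therefore suffices in both regimes.*

## References

- V. Chvátal. The tail of the hypergeometric distribution. *Discrete Mathematics* 25:285–287, 1979.
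- P. Derbeko, R. El-Yaniv, and R. Meir. Explicit learning curves for transduction and application to clustering and compression algorithms. *JAIR* 22, 2004.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58:13–30, 1963.
- R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *APPROX/RANDOM*, 2010.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24:234–248, 2004.
- K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.
- N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
- W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.
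- A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing* 26, 1997.
- M. Park, S. Lee, K. Kim, J. Heo, S. Cho, S. Li, S. Park, and D. Kim. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- C. Pelekis, J. Ramon, and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.
- F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini. The graph neural network model. *IEEE Transactions on Neural Networks* 20, 2009.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- A. Vasileiou, T. Stoll, and C. Morris. Understanding generalization in node and link prediction. arXiv:2507.00927, 2025.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning* 86:391–423, 2012.

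## A Related work

**Robustness** The closest work is VSM, whose theorems we reprove. Following Xu and Mannor (2012), they bound the sampling error by $M\sum_j|\hat\mu(C_j)-\mu(C_j)|$, which equals $2M\Delta(\hat\mu,\mu)$. Lemma 2 replaces this step with the standard total-variation estimate, applied to a rounded loss. The union bound over unions of cells comes from the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Proposition A.6.6). For independent data, Kawaguchi et al. (2022) obtain bounds in terms of the occupied cells.

**Concentration under dependence** The ingredients of Lemma 3 are classical. Conditions such as (2) appear in Panconesi and Srinivasan (1997) and Impagliazzo and Kabanets (2010). The binomial expansion for sampling without replacement is due to Chvátal (1979). Combining color classes by convexity is the method of Janson (2004), which goes back to Hoeffding (1963); see also Pelekis et al. (2015). Elementary estimates of the logarithm are common in proofs of Chernoff bounds, which Mulzer (2018) surveys.

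One could shorten VSM by quoting Janson's inequality for one theorem and the Hoeffding–Chvátal bound for the other. Written out, that route still needs Hoeffding's lemma, or an optimization followed by a lower bound on relative entropy. Our contribution is to treat both models in one computation, and to observe that the factor saved in Lemma 2 makes those steps unnecessary.

**Transductive and node-level generalization** Derbeko et al. (2004) apply tail bounds for sampling without replacement to transductive algorithms based on clustering and compression. Park et al. (2026) compare training and test representations in Wasserstein distance, and their deterministic bound for a given split is similar in spirit to Lemma 2. Keriven and Viegas (2026) study inductive learning from one large graph, a regime in which the first bound of Theorem 7 is uninformative.

## B Missing proofs from Section 3

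### B.1 The two lemmas

**Lemma 2** (restated). If $f\colon\mathcal Z\to[0,M]$ varies by at most $\varepsilon$ on each cell, then $|\nu f-\nu'f|\le\varepsilon+M\Delta(\nu,\nu')$.

*Proof.* Discard empty cells and put $g_j=\inf_{C_j}f\in[0,M]$, so that $g_j\le f\le g_j+\varepsilon$ on $C_j$. Let $U$ be the union of the cells with $\nu(C_j)>\nu'(C_j)$. Then

$$
\nu f-\nu'f\le\varepsilon+\sum_jg_j\bigl(\nu(C_j)-\nu'(C_j)\bigr)\le\varepsilon+M\bigl(\nu(U)-\nu'(U)\bigr).
$$

Exchanging $\nu$ and $\nu'$ gives the other sign. ∎

**Lemma 3** (restated). Under (2), with probability at least $1-\delta$, we have $\Delta(\hat\mu,\mu)\le t$, where $t=\sqrt{2r\log(2^K/\delta)/N}$.

*Proof.* We use only the estimate $t-t^2/2\le\log(1+t)\le t$, valid for all $t\ge0$. Fix a union of cells $U$, write $p=\mu(U)$ and $\hat p=\hat\mu(U)$, and set

$$
Y_c=\prod_{i\in I_c}e^{-tp}\bigl(1+t\,\mathbf 1_U(Z_i)\bigr),\qquad c\in[r].
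$$

Multiplying out the product and applying (2) gives

$$
\mathbb E\,Y_c\le e^{-tp|I_c|}\sum_{J\subseteq I_c}(tp)^{|J|}=\bigl(e^{-tp}(1+tp)\bigr)^{|I_c|}\le1 .
$$

By the inequality of arithmetic and geometric means, and since $0\le\hat p\le1$,

$$
\frac1r\sum_cY_c\ \ge\ \Bigl(\prod_cY_c\Bigr)^{1/r}
=\exp\Bigl(\frac Nr\bigl(\hat p\log(1+t)-tp\bigr)\Bigr)
\ \ge\ \exp\Bigl(\frac Nr\Bigl(t(\hat p-p)-\frac{t^2}2\Bigr)\Bigr).
$$

If $\hat p-p>t$, the right-hand side exceeds $e^{Nt^2/(2r)}=2^K/\delta$. The left-hand side has expectation at most $1$, so Markov's inequality gives $P(\hat p-p>t)\le\delta/2^K$. Now sum over the at most $2^K$ sets $U$. ∎

### B.2 The two main bounds

**Theorem 4** (restated). For a $(K,\varepsilon)$-uniformly robust inductive algorithm, (3) holds with probability at least $1-\delta$.

*Proof.* Properly color the dependency graph with $\chi$ colors. Each example is independent of the vector of all other examples of its color. Hence each color class is mutually independent, and (2) holds with $r=\chi$. Apply Lemma 3, and then Lemma 2 to $\hat\mu$, $\mu$, and $f=\ell(\mathcal A_{\mathcal S},\cdot)$. ∎

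**Theorem 5** (restated). For a $(K,\varepsilon)$-uniformly robust transductive algorithm, (4) holds with probability at least $1-\delta$.

*Proof.* Let $\mu$, $\hat\mu_{\rm tr}$, and $\hat\mu_{\rm te}$ be the empirical measures of all $n$ examples, the training examples, and the test examples. Suppose that $U$ contains $a$ of the $n$ examples. The probability that $k$ specified positions all receive examples in $U$ is zero if $k>a$. Otherwise it is

$$
\frac an\cdot\frac{a-1}{n-1}\cdots\frac{a-k+1}{n-k+1}\le\Bigl(\frac an\Bigr)^k=\mu(U)^k .
$$

So the training sample and the test sample each satisfy (2) with $r=1$. Apply Lemma 3 to each, with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$,

$$
\Delta(\hat\mu_{\rm tr},\hat\mu_{\rm te})\le\Delta(\hat\mu_{\rm tr},\mu)+\Delta(\hat\mu_{\rm te},\mu)
\le\Bigl(\frac1{\sqrt m}+\frac1{\sqrt u}\Bigr)\sqrt{2\log(2^{K+1}/\delta)} .
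$$

Now apply Lemma 2 to $\hat\mu_{\rm tr}$, $\hat\mu_{\rm te}$, and $f=\ell(\mathcal A_\pi,\cdot)$. ∎

## C Missing proofs from Section 4

*Proof of Proposition 6.* **Part 1.** Only the triangle inequality needs proof. We first check that extra padding does not change the minimum. It cannot raise it, because the surplus blank nodes can be matched with each other.

Conversely, take an isomorphism of forests with extra padding, and consider the roots or the children of two matched nodes. Suppose that among them a non-blank subtree $A$ is sent to a blank one, and a blank subtree is sent to a non-blank $A'$. Match $A$ with $A'$ and blank with blank instead. This costs no more, since $\|a-a'\|\le\|a\|+\|a'\|$. Make all such exchanges from the roots downward. At each place, the number of pairs involving a non-blank subtree is then the larger of the two non-blank counts. The surplus therefore consists of blank pairs, which can be deleted.

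We may thus pad any three forests to a common shape. Composing two optimal isomorphisms and using the Euclidean triangle inequality at each node proves the claim.

**Part 2.** Identify the two padded forests by an optimal isomorphism, and run (1) on each, with children in place of neighbors. Blank nodes keep state zero because $\varphi_k(0)=0$. By induction on $k$, a non-blank node of depth at most $L-k$ has, after $k$ steps, the state $h^{(k)}$ of the graph node it copies. In particular, the roots end with the correct final states.

Let $E_k$ be the sum, over all nodes, of the distance between the two states after $k$ steps. Then $E_0=\mathrm{UD}(x,x')$. A state enters only its own update and that of its parent, so $E_k\le2BL_{\varphi_k}E_{k-1}$. By the sub-sum property, the outputs differ by at most $\widetilde CE_L\le\Lambda E_0$. ∎

**On the condition $\varphi_k(0)=0$** VSM use this condition implicitly when they give padded nodes state zero in every layer. It cannot simply be dropped from Part 2. Take $L=2$, scalar weights $1$, $\varphi_1\equiv1$, $\varphi_2=\mathrm{id}$, and all features equal to $\eta>0$. An isolated node has output $1$ and an endpoint of an isolated edge has output $2$, although their distance is $2\eta$. Theorem 7 does not need the condition because, like Theorems 9 and 10 of VSM, it assumes (5) directly.

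*Proof of Theorem 7.* Fix $\varepsilon$ with $K_\varepsilon<\infty$, as the bounds are trivial otherwise. Classify each example by its label and by the first covering ball that contains its input. This gives at most $2K_\varepsilon$ cells. By (5) and the triangle inequality, the loss varies by at most $2C\varepsilon$ on each cell. Hence every algorithm with outputs in $\mathcal H$ is $(2K_\varepsilon,2C\varepsilon)$-uniformly robust.

In the inductive setting, placing a clique on each group gives a dependency graph with chromatic number $D$. Theorems 4 and 5 now give the two bounds for the fixed $\varepsilon$.

In either setting, the right-hand side is a nonrandom function $b(\varepsilon)$. Choose $\varepsilon_1,\varepsilon_2,\dots$ so that $b(\varepsilon_j)$ is nonincreasing and tends to $\inf b$. The corresponding events are nested, and each has probability at least $1-\delta$. So does their intersection, on which the bound holds for all $\varepsilon>0$. ∎
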